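\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\def\kk{\mathbb{K}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\Tl{\tilde{T}}
\def\ML{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Invertibility of lacunary Toeplitz matrices is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank of a Toeplitz matrix of order $n$ is the least degree of a syzygy of three polynomials, two of which are $x^n$ and $x^{2n}-1$. If the matrix has few non-zero diagonals, the third polynomial is short too. We ask how hard it is to find this degree when the matrix is given in lacunary form, that is, by $n$ and the list of its non-zero diagonals, written in binary. We show that deciding invertibility is PSPACE-complete over every field, even for matrices of zeros and ones. In positive characteristic it is already PSPACE-complete for three non-zero diagonals, whereas two diagonals can be treated in polynomial time.
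\end{abstract}

\maketitle

\section{Introduction}
A Toeplitz matrix $T$ of order $n$ depends on $2n-1$ parameters, and superfast algorithms solve $T\,u=g$ in a number of operations nearly proportional to $n$. They rest on translations of the system into problems on polynomials \cite{BGY,HR}. In the translation of Khalil, Mourrain and Schatzman \cite{KMS}, the diagonals of $T$ are the coefficients of a polynomial $\Tl(x)$, and the system is governed by the syzygies of
$$(\Tl(x),\;x^n,\;x^{2n}-1).$$

The last two polynomials can be written with $O(\log n)$ bits. If $T$ has $k$ non-zero diagonals with bounded entries, the whole triple takes $O(k\log n)$ bits, and even a superfast algorithm can take time exponential in this length. For a fixed bandwidth, powering a companion matrix gives the determinant in $O(\log n)$ arithmetic operations. It is natural to ask what happens when the diagonals are few but far apart: can the degrees of the generators of the syzygy module be found in time polynomial in the length of the triple?

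For two polynomials, the corresponding question is the existence of a common root, or the singularity of a Sylvester or circulant matrix. It has a long history. Over $\QQ$, singularity of lacunary circulant matrices is NP-hard by the work of Plaisted \cite{Pl}, and it belongs to NP \cite{CTV}. Toli \cite{To} obtains NP-completeness over the fields $\FF_{2^m}$, with an unbounded number of diagonals. Over $\QQ$ and over finite fields, the common root problem is an instance of Hilbert's Nullstellensatz, which Andrews, Garg and Schost have placed in the counting hierarchy \cite{AGS}.

Completeness for polynomial space is known for matrices with much less structure. It holds for the singularity of a general matrix described by a circuit \cite{GKP}. It also holds for reachability in bounded one-counter automata \cite{FJ}, whose transition matrices are lacunary block Toeplitz matrices with blocks of unbounded size. There the blocks carry the control states, and a scalar Toeplitz matrix offers no such resource. For dense inputs, a difference between resultants and Toeplitz determinants has recently been found: in characteristic zero the former have constant-depth circuits of polynomial size \cite{AW} and the latter do not \cite{Fe}. We know of no earlier completeness result for lacunary Toeplitz matrices.

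We show here that their invertibility is PSPACE-complete over every field, even when the entries are $0$ or $1$ (Theorem \ref{thm:main}). In positive characteristic three diagonals suffice, two of them adjacent (Theorem \ref{thm:three}), and with two diagonals the problem is solved by one divisibility test. So the answer to the question above is negative unless $\mathrm P=\mathrm{PSPACE}$. Both theorems come from a structural fact. Up to reversal of the columns, every Toeplitz matrix of zeros and ones whose diagonals are described by a quantified Boolean formula is a Schur complement of a lacunary one, computable in polynomial time (Theorem \ref{thm:univ}). One consequence is that it is PSPACE-hard to find the linear complexity of a finite binary sequence with three ones, given its length and their positions. In characteristic zero our construction needs an unbounded number of diagonals.

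The proofs borrow three ideas. Proposition \ref{prop:fold} is modelled on the folding lemma for continued fractions \cite{PS}. The simulation of polynomial space by products and truncations of exponentially long objects is known for random access machines \cite{BMS}. The use of binomial coefficients modulo a prime as masks on digits comes from the work on Hilbert's tenth problem \cite{JM}.

Let $\kk$ be a fixed field. Our input matrices have integer entries, which are read in $\kk$. Rows and columns are numbered from $0$, and $J_n$ is the matrix of order $n$ which reverses the coordinates. For a Laurent series $f=\sum f_jx^j$ we write $[x^j]f=f_j$ and
$$T_n(f)=(f_{i-j})_{0\le i,j<n},\qquad H_n(f)=(f_{i+j})_{0\le i,j<n},\qquad \Pi_nf=\sum_{j=0}^{2n-2}f_jx^j .$$
Thus $H_n(f)=H_n(\Pi_nf)$, and we pass from Hankel to Toeplitz matrices by
\begin{equation}\label{eq:HT}
H_n(f)\,J_n=T_n(x^{1-n}f).
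\end{equation}
For a vector or a Laurent polynomial over $\ZZ$, we denote by $\|\cdot\|$ the sum of the absolute values of the coefficients. In all algorithms, integers are written in binary and polynomials are lists of their non-zero terms. Completeness refers to many-one reductions in polynomial time.

\section{Syzygies and lacunary Toeplitz matrices}
We study the following problem.

\begin{prob}\label{pb}
Given $n$ and the non-zero terms of $T(x)=\sum_{|i|<n}t_ix^i$, with $t_i\in\ZZ$, decide whether $T=T_n(T(x))$ is invertible over $\kk$.
\end{prob}

\subsection{The degrees of the generators}
As in \cite{KMS}, put $\Tl=\sum_{i\ge0}t_ix^i+\sum_{i<0}t_ix^{2n+i}$, and let $\ML$ be the module of all $(u,v,w)\in\kk[x]^3$ such that
$$\Tl\,u+x^nv+(x^{2n}-1)\,w=0 .$$
The three polynomials have no common factor and their largest degree is $2n$. By \cite{CSC}, $\ML$ therefore has a basis $\rho_1,\rho_2$ of degrees $\mu\le 2n-\mu$ such that
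$$\deg(p_1\rho_1+p_2\rho_2)=\max(\deg p_1+\mu,\ \deg p_2+2n-\mu).$$
The next statement is proved in \cite{KMS} for invertible $T$; see \cite{HR} for its classical form.

\begin{prop}\label{prop:mu}
We have $\mu=\rank T$. In particular, Problem \ref{pb} asks whether the two generators have the same degree.
\end{prop}
\begin{proof}
Let $\deg u<n$ and write $\Tl u=f_0+x^nf_1+x^{2n}f_2$ with $\deg f_i<n$. The coefficient vector of $f_0+f_2$ is $T\,u$. A triple $(u,v,w)$ of degree $<n$ is a syzygy if and only if $v=-f_1$ and $w=f_0=-f_2$. So the syzygies of degree $<n$ form a space isomorphic to $\ker T$. By the degree formula, this space has dimension $n-\mu$.
\end{proof}

\subsection{Upper bounds}
\begin{prop}\label{prop:upper}
Problem \ref{pb} belongs to PSPACE. For matrices with at most two non-zero diagonals, it can be solved in polynomial time.
\end{prop}
\begin{proof}
The determinant of an integer matrix written with $S$ bits can be computed in space $O(\log^2S)$ \cite{BCP}. Here $S$ is at most exponential in the input length, and each bit of the matrix can be recomputed when it is needed. In characteristic $p$, we reduce the result modulo $p$ as its bits are produced. This proves the first assertion.

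A matrix with at most two non-zero diagonals is triangular, unless these diagonals are $t_a$ and $t_{-b}$ with $a,b>0$. We claim that in this last case $T$ is invertible if and only if $a+b$ divides $n$. For a residue $r$ modulo $a+b$, let $n_r$ be the number of indices in $[0,n)$ congruent to $r$. After permuting rows and columns, $T$ is a direct sum of bidiagonal blocks of sizes $n_{r+a}\times n_r$, with non-zero main diagonals. So $T$ is invertible if and only if $n_{r+a}=n_r$ for all $r$. This holds if $a+b$ divides $n$. Otherwise the residues at which $n_r$ is largest form a proper non-empty cyclic interval, which is not invariant under translation by $a$.
\end{proof}

\section{Division of power series}
In this section we show how a Hankel matrix built on a polynomial $c$ carries out the division of $1$ by $c$. We then use such divisions to obtain products and powers.

The first statement is classical. Its last assertion is a case of the nullity theorem \cite{FM}.

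\begin{prop}\label{prop:dual}
Let $c\in\ZZ[x]$ with $c(0)=1$. Let $n,s\ge1$, $L=s+2n-1$ and $M=H_L(x^{L-1}c)$. Then $\det M=\pm1$, and the leading block of order $n$ of $M^{-1}$ is $J_nH_n(x^{-s}/c)J_n$. Over every field,
$$\dim\ker H_n(x^{-s}/c)=\dim\ker T_{s+n-1}(x^{-n}c).$$
\end{prop}
\begin{proof}
By \eqref{eq:HT}, $MJ_L=T_L(c)$, which is unit lower triangular with inverse $T_L(d)$, where $d=1/c$. Hence $\det M=\pm1$ and $M^{-1}=J_LT_L(d)=(d_{L-1-i-j})$. Since $L-1-i-j=s+(n-1-i)+(n-1-j)$, the leading block is as stated.

The pairs $(u,v)\in\kk^{L-n}\times\kk^n$ with $M\binom0u=\binom v0$ project bijectively onto the kernel of the trailing block of order $L-n$ of $M$, and also onto the kernel of the leading block of order $n$ of $M^{-1}$. This trailing block is $H_{s+n-1}(x^{s-2}c)$. Reversing its columns gives $T_{s+n-1}(x^{-n}c)$.
\end{proof}

\begin{defn}
A \emph{pair} $(n,h)$ consists of an integer $n\ge1$ and a polynomial $h\in\ZZ[x]$ of degree at most $2n-2$. For two pairs with $N\ge n$, we write $(N,h')\succeq(n,h)$ if the trailing principal block of order $N-n$ of $H_N(h')$ has determinant $\pm1$ and its Schur complement is $H_n(h)$.
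\end{defn}

This relation is transitive, because a block elimination can be performed in two stages (the quotient formula \cite{CH}). If $(N,h')\succeq(n,h)$, the two matrices have the same determinant up to sign, and kernels of the same dimension over every field. If they are invertible, $H_n(h)^{-1}$ is the leading block of $H_N(h')^{-1}$.

The next proposition is the basic step. It inserts a segment of the series $1/c$ into a Hankel matrix and leaves its other entries as they are. This is what allows us to repeat it.

\begin{prop}\label{prop:fold}
Let $(n,h)$ be a pair, let $s\ge1$, and let $c\in\ZZ[x]$ satisfy $c(0)=1$ and $\deg c\le s$. Then
$$\bigl(s+5n-1,\ h+x^{4n-1}+x^{s+8n-2}c\bigr)\ \succeq\ \bigl(n,\ h-\Pi_n(x^{-s}/c)\bigr).$$
\end{prop}
\begin{proof}
Put $N=s+5n-1$. The polynomial on the left has degree at most $2s+8n-2\le2N-2$. Split the indices into the intervals $[0,n)$, $[n,3n)$ and $[3n,N)$, of lengths $n$, $2n$ and $L=s+2n-1$. We locate the three summands.
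\begin{itemize}
\item The polynomial $h$ contributes only where $i+j\le2n-2$. It gives $H_n(h)$ in the first diagonal block. Between the first two intervals it gives a block $K$ of size $n\times2n$, whose last $n$ columns vanish, and its transpose.
\item The condition $i+j=4n-1$ gives $J_{2n}$ in the second diagonal block. Between the first and third intervals it gives $E=(J_n\ \ 0)$ and its transpose.
\item The condition $i+j\ge s+8n-2=N+3n-1$ forces $i,j\ge3n$. So the last summand contributes only to the third diagonal block, where it gives the matrix $M$ of Proposition \ref{prop:dual}.
\end{itemize}
The Hankel matrix of the pair on the left is therefore
$$\begin{pmatrix}H_n(h)&K&E\\ K^{T}&J_{2n}&0\\ E^{T}&0&M\end{pmatrix}.$$
Its trailing block has determinant $\pm1$, and the Schur complement is
$$H_n(h)-KJ_{2n}K^T-EM^{-1}E^T .$$
The second term is zero, since $J_{2n}$ exchanges the first $n$ and the last $n$ columns of $K$. By Proposition \ref{prop:dual}, $EM^{-1}E^T=H_n(x^{-s}/c)$.
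\end{proof}

It is convenient to choose $c$ by means of an auxiliary variable $y$.

\begin{prop}\label{prop:subst}
Let $(n,h)$ be a pair, $e\in\ZZ$, $r\ge2$ and $g_1,\dots,g_{r-1}\in\ZZ[x,x^{-1}]$. Let $D\ge\max(n,|e|)$ be an integer such that the exponents of the $g_i$ lie in $[-D,D]$. Put
$$w=-[y^r]\,\frac1{1+g_1y+\dots+g_{r-1}y^{r-1}},$$
and $m=(r+4)D$, $s=rm-e$, $b=s+8n-2$. Then
$$\Bigl(s+5n-1,\ h+x^{4n-1}+x^b+\sum_{i=1}^{r-1}x^{b+im}g_i\Bigr)\ \succeq\ \bigl(n,\ h+\Pi_n(x^ew)\bigr).$$
\end{prop}
\begin{proof}
The exponents of each $x^{im}g_i$ lie in $[1,s]$, so Proposition \ref{prop:fold} applies to $c=1+\sum x^{im}g_i$. Write $(1+\sum g_iy^i)^{-1}=\sum_{i\ge0}w_iy^i$. The exponents of $w_i$ lie in $[-iD,iD]$, and $1/c=\sum x^{im}w_i$. For $i<r$, the exponents of $x^{im}w_i$ are at most
$$(r-1)(m+D)<rm-D\le s .$$
For $i>r$ they are at least
$$(r+1)(m-D)=rm+3D>s+2n-2 .$$
Hence $\Pi_n(x^{-s}/c)=\Pi_n(x^ew_r)=-\Pi_n(x^ew)$.
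\end{proof}

\begin{defn}
The \emph{elementary maps} of $\ZZ[x,x^{-1}]$ are the map $f\mapsto-f^6$ and the maps $f\mapsto\pi f$, where the multiplier $\pi\in\ZZ[x^2,x^{-2}]$ satisfies $\|\pi\|\le5$.
\end{defn}

In the following corollary, $h$ and $f$ may have exponentially many terms. The algorithm reads neither of them, and $f$ occurs only once on the left.

\begin{cor}\label{cor:chain}
There is an absolute constant $C$ with the following property. Suppose we are given elementary maps $\theta_1,\dots,\theta_l$ with $l\ge1$, and integers $n\ge1$, $e$ and $D\ge\max(n,|e|)$, such that the exponents of the multipliers lie in $[-D,D]$. We can compute in polynomial time a pair $(N,\sigma)$ and an integer $e'$, with $N,|e'|\le C^lD$ and $\|\sigma\|\le Cl$, such that
$$\bigl(N,\ h+\sigma+\Pi_N(x^{e'}f)\bigr)\ \succeq\ \bigl(n,\ h+\Pi_n(x^e\,\theta_1\cdots\theta_l(f))\bigr).$$
This holds for every pair $(n,h)$ and every $f$ such that the exponents of $f$ and of all the $\theta_i\cdots\theta_l(f)$ lie in $[-D,D]$.
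\end{cor}
\begin{proof}
Assume first that $l=1$. For the map $f\mapsto-f^6$, apply Proposition \ref{prop:subst} with $r=6$, $g_1=f$ and the other $g_i$ zero. Then $w=-f^6$, and we take $\sigma=x^{4n-1}+x^b$ and $e'=b+m$.

For the map $f\mapsto\pi f$, write $\pi=\rho(x^2)$, and take $r=5$ and
$$g_1=\rho(x),\qquad g_2=\tfrac12\bigl(3\rho(x)^2-\rho(x^2)\bigr),\qquad g_3=f,\qquad g_4=0 .$$
The coefficients of $g_2$ are integers because $\rho(x)^2\equiv\rho(x^2)$ modulo $2$. With $V=1+g_1y+g_2y^2$, we have
$$(V+fy^3)^{-1}\equiv V^{-1}-fy^3V^{-2}\pmod{y^6},\qquad [y^2]V^{-2}=3g_1^2-2g_2=\pi .$$
So $w=\pi f-\kappa$, where $\kappa=[y^5]V^{-1}$ does not depend on $f$ and $\|\kappa\|$ is bounded by an absolute constant. Apply Proposition \ref{prop:subst} to the pair $(n,h+\Pi_n(x^e\kappa))$. We obtain the assertion with $e'=b+3m$ and
$$\sigma=\Pi_n(x^e\kappa)+x^{4n-1}+x^b+x^{b+m}g_1+x^{b+2m}g_2 .$$

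In both cases $N=s+5n-1$ and $e'$ are $O(D)$. The exponents of $\sigma$ and of $x^{e'}f$ lie in $[0,b+s]\subset[0,2N-2]$, so $(N,\sigma)$ is a pair and $\Pi_N(x^{e'}f)=x^{e'}f$.

For general $l$ we remove $\theta_1,\dots,\theta_l$ in turn and use transitivity. After each step we add the new $\sigma$ to $h$ and replace $(n,e,D)$ by $(N,e',CD)$.
\end{proof}

\section{Construction of the matrices}
\subsection{Matrices of zeros and ones}
We identify the truth values with $0$ and $1$. A \emph{quantified equation} is an expression
$$F(\xi_1,\dots,\xi_k)=\mathsf Q_{k+1}\xi_{k+1}\cdots\mathsf Q_K\xi_K\ [\,a_1\xi_1+\dots+a_K\xi_K=a_0\,],$$
where $K\ge1$, the $a_i$ are integers, $\mathsf Q_i\in\{\forall,\exists\}$, and the variables range over $\{0,1\}$.

The usual reduction to subset sum turns a prenex quantified Boolean formula into an equivalent quantified equation in polynomial time. Let us recall it. Write the quantifier-free part with NAND gates. The relation $\gamma=\neg(\alpha\wedge\beta)$ holds if and only if $\alpha+\beta+2\gamma-\delta=2$ for some $\delta\in\{0,1\}$. Take one such equation for each gate, with new innermost existential variables $\gamma,\delta$, and one equation saying that the output is $1$. The two sides of each equation differ by at most $3$, so the system is equivalent to its sum with weights $1,4,4^2,\dots$

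For $F:\{0,1\}^k\to\{0,1\}$ and $\ell\in(2\ZZ)^k$, we store the values of $F$ in the Laurent polynomial
$$F^\ell=\sum_{\xi\in\{0,1\}^k}F(\xi)\,x^{\ell\cdot\xi}.$$

One quantifier will cost one sixth power. We use this exponent because $\binom61+\binom62-\binom63=1$, which avoids any division by an integer. Define
$$(\beta_0,\dots,\beta_6)=\begin{cases}(0,1,1,-1,0,0,0)&\text{for }\forall,\\ (1,-1,-1,1,0,0,1)&\text{for }\exists.\end{cases}$$
For $u,v\in\{0,1\}$ we then have
\begin{equation}\label{eq:six}
\sum_{j=0}^6\beta_j\binom6ju^{6-j}v^j=\begin{cases}uv&\text{for }\forall,\\ u+v-uv&\text{for }\exists.\end{cases}
\end{equation}

\begin{prop}\label{prop:quant}
Let $n\ge1$, $e\in\ZZ$, $\ell\in(2\ZZ)^k$, $D=\max(n,|e|,\|\ell\|)$ and $W=6D$.
\begin{enumerate}
\item If $F(\xi)=[\,a_1\xi_1+\dots+a_k\xi_k=a_0\,]$, then
$$\Pi_n(x^eF^\ell)=\Pi_n\Bigl(x^{e-a_0W}\prod_{i=1}^k(1+x^{\ell_i+a_iW})\Bigr).$$
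\item If $F(\xi)=\mathsf Q\eta\ G(\xi,\eta)$, put $\ell'=W\cdot(7,7^2,\dots,7^k,1)$ and
$$\pi_0=-\sum_{j=0}^6\beta_jx^{-jW},\qquad \pi_i=1+x^{\ell_i-6\cdot7^iW}\quad(1\le i\le k).$$
Then $\Pi_n(x^eF^\ell)=\Pi_n\bigl(-x^e\pi_0\pi_1\cdots\pi_k\,(G^{\ell'})^6\bigr)$.
\end{enumerate}
\end{prop}
\begin{proof}
If $\xi\in\{0,1\}^k$ and $\nu$ is a non-zero integer, then $|e+\ell\cdot\xi+\nu W|\ge4n$, so $\Pi_n$ removes the monomial with this exponent. Expanding the product in (1) gives these monomials with $\nu=\sum_{i\ge1} a_i\xi_i-a_0$. This proves (1).

For (2), write
$$(G^{\ell'})^6=\sum_{(\zeta,j)\in\{0,\dots,6\}^{k+1}}\gamma(\zeta,j)\,x^{\ell'\cdot(\zeta,j)},$$
where $\gamma(\zeta,j)$ counts the sequences of six points of $G^{-1}(1)$ with sum $(\zeta,j)$. A term of the whole product is specified by $(\zeta,j)$, an index $j'$ in $\pi_0$, and a vector $\xi\in\{0,1\}^k$ for the other factors. Its coefficient is $\beta_{j'}\gamma(\zeta,j)$ and its exponent is $e+\ell\cdot\xi+\nu W$, with
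$$\nu=(j-j')+\sum_{i=1}^k7^i(\zeta_i-6\xi_i).$$
The numbers in parentheses lie in $[-6,6]$, so $\nu=0$ only if they all vanish. Now six vectors of $\{0,1\}^k$ have sum $6\xi$ only if each of them is $\xi$. Hence
$$\gamma(6\xi,j)=\binom6jG(\xi,0)^{6-j}G(\xi,1)^j,$$
and \eqref{eq:six} gives $\sum_j\beta_j\gamma(6\xi,j)=F(\xi)$.
\end{proof}

\begin{prop}\label{prop:elim}
Given a quantified equation $F$ with $k$ free variables, $\ell\in(2\ZZ)^k$, $n\ge1$ and $e\in\ZZ$, we can compute in polynomial time a pair $(N,\sigma)$, with $\|\sigma\|$ polynomially bounded, such that for every pair $(n,h)$,
$$(N,\ h+\sigma)\ \succeq\ \bigl(n,\ h+\Pi_n(x^eF^\ell)\bigr).$$
\end{prop}
\begin{proof}
Suppose that $F=\mathsf Q\eta\ G$. The product in Proposition \ref{prop:quant}(2) is obtained from $G^{\ell'}$ by $k+2$ elementary maps. All the exponents which occur along the way have absolute value at most $3\cdot7^{k+1}W$. Corollary \ref{cor:chain} gives $N_1,\sigma_1,e'$ such that
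$$\bigl(N_1,\ h+\sigma_1+\Pi_{N_1}(x^{e'}G^{\ell'})\bigr)\ \succeq\ \bigl(n,\ h+\Pi_n(x^eF^\ell)\bigr).$$
Here $\|\sigma_1\|=O(k+1)$, and $N_1$, $|e'|$ and $\|\ell'\|$ are at most $2^{O(k+1)}D$. The entries of $\ell'$ are even, so we can continue with $(G,\ell',N_1,e')$ and with $h+\sigma_1$ in place of $h$.

When no quantifier is left, we use Proposition \ref{prop:quant}(1), and Corollary \ref{cor:chain} with $K$ multipliers and $f=1$. The remaining term $\Pi_N(x^{e'})$ is included in $\sigma$.

Each quantifier adds $O(K)$ bits to the integers involved, and the last step adds $O(K+\log(1+\|a\|))$ bits. So the computation takes polynomial time, and $\|\sigma\|=O(K^2)$.
\end{proof}

We can now prove the structural result.

\begin{thm}\label{thm:univ}
Let $\Phi$ be a prenex quantified Boolean formula whose $k\ge1$ free variables are the binary digits of an integer $j$. Assume that $h=\sum_{0\le j<2^k}\Phi(j)x^j$ has degree at most $2n-2$. From $n$ and $\Phi$ we can compute in polynomial time a pair $(N,h')\succeq(n,h)$ such that all the coefficients of $h'$ are $0$ or $1$.
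\end{thm}
\begin{proof}
Fixing the lowest digit of $j$ gives two quantified equations $F_0,F_1$ with $h=F_0^\ell+xF_1^\ell$, where $\ell=(2,4,\dots,2^{k-1})$. Two applications of Proposition \ref{prop:elim} give
$$(N_2,\ \sigma_1+\sigma_2)\ \succeq\ (N_1,\ \sigma_1+xF_1^\ell)\ \succeq\ (n,h).$$

Write $\sigma_1+\sigma_2$ as a sum of polynomially many signed monomials $\pm x^e$, with repetitions allowed. We remove them one at a time. If the current order is $\nu$, apply Proposition \ref{prop:subst} with $D=2\nu$ and $g_1=1$. Take $r=2$ to remove $-x^e$, and $r=3$, $g_2=0$ to remove $+x^e$; in these cases $w=-1$ and $w=1$ respectively. The monomial is replaced by $x^{4\nu-1}+x^b+x^{b+m}$, and the new order is at most $47\nu$. The three new exponents are distinct and exceed $2\nu-2$, so they differ from all the earlier ones. At the end only such new monomials remain, each with coefficient $1$.
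\end{proof}

\begin{thm}\label{thm:main}
Let $\kk$ be any field.
\begin{enumerate}
\item Problem \ref{pb} is PSPACE-complete. It remains PSPACE-hard for matrices with entries in $\{0,1\}$ and integer determinant in $\{0,1,-1\}$.
\item For lacunary Toeplitz matrices with entries in $\{0,1\}$ and determinant $\pm1$, it is PSPACE-hard to decide whether the last coordinate of the solution of $T\,u=(1,0,\dots,0)^T$ vanishes.
\end{enumerate}
\end{thm}
\begin{proof}
Membership is Proposition \ref{prop:upper}. Deciding the truth value $\phi$ of a closed prenex quantified Boolean formula is PSPACE-complete \cite{SM}.

Apply Theorem \ref{thm:univ} with $n=1$ and $h=\phi$, and let $T=H_N(h')J_N$. This is a lacunary Toeplitz matrix of zeros and ones, and $\det T=\pm\phi$. This proves (1).

For (2), take $n=2$ and $h=x+\phi x^2$. Then
$$H_2(h)=\begin{pmatrix}0&1\\1&\phi\end{pmatrix},\qquad H_2(h)^{-1}=\begin{pmatrix}-\phi&1\\1&0\end{pmatrix}.$$
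So $\det T=\pm1$, and the last entry of the first column of $T^{-1}=J_NH_N(h')^{-1}$ is $-\phi$.
\end{proof}

The system in (2) is one of the two systems which define the generators of $\ML$ in \cite{KMS}. Thus a single coefficient of these generators is hard to compute even when their degrees are known.

\subsection{Three diagonals}
We now assume that $\kk$ has characteristic $p>0$. We show that the whole list of exponents of a polynomial can be stored in the exponents of one trinomial.

\begin{prop}\label{prop:tri}
Let $(n,h)$ be a pair with $h=x^{e_1}+\dots+x^{e_k}$, the $e_i$ being distinct. We can compute in polynomial time integers $s$ and $Q$, with $n<Q<s$, such that the trinomial $c=1-x^Q+x^{Q+1}$ satisfies, in $\FF_p$,
\begin{equation}\label{eq:window}
[x^{s+j}]\,\frac1c=-\sum_{i=1}^k\binom j{e_i}\qquad(0\le j\le2n-2).
\end{equation}
\end{prop}
\begin{proof}
Let $q$ be the least power of $p$ with $q\ge2n$, so that $e_i<q$ and $k+1\le q$. Put $B=q^4$, $R=B^{k+1}$, $\alpha_0=1$ and $\alpha_i=2q-e_i$ for $1\le i\le k$. Define
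$$A=\sum_{i=0}^k\alpha_iB^{k-i},\qquad A'=(B-2q)B^k,\qquad Y(t)=tA+A'+R^2t .$$
Both $A$ and $A'$ lie in $[1,R)$. Let $Z<R^3$ be the integer whose digits in base $B$ are
$$Z_\lambda=\begin{cases}0&\text{if }\lambda=k,\\ B-1&\text{if }0\le\lambda\le2k+1,\ \lambda\ne k,\\ q-1&\text{if }2k+2\le\lambda\le3k+2.\end{cases}$$
Finally put
$$Q=R(A+R^2)-1,\qquad m_0=R-1+RZ,\qquad s=m_0Q+RA'+R-q .$$
These integers have $O((k+1)\log q)$ bits, and $n<R^3\le Q<s$ and $m_0<R^4$. All the coefficients below are taken in $\FF_p$.

\smallskip
\emph{The mask.} We first show that, for $0\le t<R$,
\begin{equation}\label{eq:mask}
[x^{Y(t)}](1-x)^Z=\begin{cases}1&\text{if }t=e_i+B^i\text{ for some }1\le i\le k,\\0&\text{otherwise.}\end{cases}
\end{equation}
Since $B$ and all the $Z_\lambda+1$ are powers of $p$,
$$(1-x)^Z=\prod_\lambda(1-x^{B^\lambda})^{Z_\lambda}=\prod_\lambda\bigl(1+x^{B^\lambda}+\dots+x^{Z_\lambda B^\lambda}\bigr).$$
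So the coefficient in \eqref{eq:mask} is $1$ if each digit of $Y(t)$ is at most the corresponding digit of $Z$, and it is $0$ otherwise.

Let $\tau_0,\dots,\tau_k$ be the digits of $t$. As $tA+A'<R^2$, the digits of $Y(t)$ are the $2k+2$ digits of $tA+A'$, followed by $\tau_0,\dots,\tau_k$. The condition is therefore that all the $\tau_i$ are less than $q$ and that the digit of index $k$ of $tA+A'$ is zero.

Assume that all the $\tau_i$ are less than $q$. The multiplication of $t$ by $A$ then produces no carry, because $(k+1)\cdot2q\,(q-1)<B$. The digit of index $k$ of $tA$ is $\sum_i\alpha_i\tau_i$. So the same digit of $tA+A'$ vanishes if and only if
$$\tau_0+\sum_{i=1}^k(2q-e_i)\,\tau_i=2q .$$
Here $\tau_0<q$ and $2q-e_i>q$. This forces $\tau_1+\dots+\tau_k=1$, and if $\tau_i=1$ the equation reads $\tau_0=e_i$. This proves \eqref{eq:mask}.

\smallskip
\emph{The expansion of $1/c$.} Fix $0\le j<q$ and put $j'=R-q+j$, so that $0\le j'<R$. We have $1/c=\sum_{m\ge0}x^{mQ}(1-x)^m$. Write $m=m_0-t$. The term of index $m$ contributes to \eqref{eq:window} the coefficient of $(1-x)^m$ at the exponent
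$$s+j-mQ=j'+RA'+tQ=j'-t+R\,Y(t).$$
If $t<0$, this exponent is negative, since $j'+RA'<R^2<Q$. If $t\ge R$, it is at least $R^4$, which exceeds $m$. So only the values $0\le t<R$ contribute.

For such $t$ we have $m=(R-1-t)+RZ$, and the contribution is
$$[x^{j'+RY(t)}]\ \ x^t(1-x)^{R-1-t}\cdot(1-x^R)^Z .$$
The first factor has degree $R-1$ and the second is a polynomial in $x^R$. Moreover the first factor is congruent to $x^t/(1-x)^{t+1}$ modulo $x^R$, so its coefficient at $x^{j'}$ is $\binom{j'}t$. The contribution is thus $\binom{j'}t\,[x^{Y(t)}](1-x)^Z$. By \eqref{eq:mask},
$$[x^{s+j}]\,\frac1c=\sum_{i=1}^k\binom{R-q+j}{e_i+B^i}.$$
Now $(1+y)^{R-q+j}=(1+y)^j(1+y^q)^{R/q-1}$, with $j,e_i<q$ and $q\mid B^i$. Hence
$$\binom{R-q+j}{e_i+B^i}=\binom j{e_i}\binom{R/q-1}{B^i/q}=\binom j{e_i}(-1)^{B^i/q}=-\binom j{e_i},$$
because $R/q$ and $B^i/q$ are powers of $p$ and $B^i<R$. This proves \eqref{eq:window}.
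\end{proof}

\begin{thm}\label{thm:three}
Let $\kk$ have positive characteristic. Given integers $N,n,a$ in binary, with $0<n<N$ and $0<a<N-1$, it is PSPACE-complete to decide whether
$$T_N\bigl(x^{-n}-x^{a}+x^{a+1}\bigr)$$
is invertible over $\kk$.
\end{thm}
\begin{proof}
Membership is Proposition \ref{prop:upper}. By Theorem \ref{thm:main} and \eqref{eq:HT}, it is PSPACE-hard to decide whether $H_n(h)$ is invertible, for pairs $(n,h)$ with coefficients in $\{0,1\}$. Take $s$, $Q$ and $c$ from Proposition \ref{prop:tri}. Let $P=\bigl(\binom ij\bigr)_{0\le i,j<n}$ be the Pascal matrix, which is unit lower triangular. Vandermonde's convolution gives
$$\bigl(PH_n(h)P^T\bigr)_{ij}=\sum_{u,v}\binom iu\binom jv h_{u+v}=\sum_e\binom{i+j}eh_e .$$
By \eqref{eq:window}, $H_n(x^{-s}/c)=-PH_n(h)P^T$ over $\kk$. Proposition \ref{prop:dual} now gives
$$\dim\ker T_{s+n-1}(x^{-n}c)=\dim\ker H_n(h).$$
The matrix on the left has the required form, with $N=s+n-1$ and $a=Q-n$.
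\end{proof}

\subsection{Consequences for syzygies and recurrences}
The \emph{linear complexity} of a finite sequence is the least length of a linear recurrence which generates it.

\begin{cor}\label{cor:appl}
The following statements hold over every field for lacunary inputs with coefficients in $\{0,1\}$. In positive characteristic they also hold for inputs with three non-zero coefficients, equal to $\pm1$.
\begin{enumerate}
\item For each fixed $0<\delta<1$, it is PSPACE-hard to distinguish the triples $(\Tl,x^n,x^{2n}-1)$ with $\mu=n$ from those with $\mu\le n-n^{1-\delta}$.
\item Given a pair $(n,h)$, it is PSPACE-complete to decide whether the remainder sequence $r_0=x^{2n-1}$, $r_1=h$, $r_2,\dots$ of the Euclidean algorithm contains a polynomial of degree $n-1$.
\item Given a pair $(n,h)$, it is PSPACE-complete to decide whether the sequence $h_0,\dots,h_{2n-2}$ has linear complexity $n$.
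\end{enumerate}
\end{cor}
\begin{proof}
(1) Let $T_N(f)$ be a matrix from Theorem \ref{thm:main}(1) or Theorem \ref{thm:three}, and let $m=N^{\lceil1/\delta\rceil}$. The matrix $T_{mN}(f(x^m))$ is the Kronecker product of $T_N(f)$ with the identity of order $m$. Its kernel is either zero or of dimension at least $m\ge(mN)^{1-\delta}$, according as $T_N(f)$ is invertible or not. We conclude by Proposition \ref{prop:mu}.

For (2) and (3), it suffices to check the classical fact that each condition is equivalent to the invertibility of $H_n(h)$.

(2) By \eqref{eq:HT}, $H_n(h)$ is singular if and only if $uh\equiv r$ modulo $x^{2n-1}$ for some $u\ne0$ and $r$ with $\deg u\le n-1$ and $\deg r\le n-2$. The extended Euclidean algorithm gives $v_ih\equiv r_i$ with $\deg v_i=2n-1-\deg r_{i-1}$, and every such $(u,r)$ is a polynomial multiple of some $(v_i,r_i)$ \cite[Lemma 5.15]{GG}. So $H_n(h)$ is singular if and only if $\deg r_{i-1}\ge n$ and $\deg r_i\le n-2$ for some $i$. This means that the degree $n-1$ is skipped.

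(3) If $H_n(h)$ is invertible, a recurrence of length $<n$ is impossible, since it would give a kernel vector. One of length $n$ exists, since the first $n-1$ rows are independent. If $H_n(h)$ is singular, a kernel vector whose last non-zero coordinate has index $l<n$ gives a recurrence of length $l$ for $h_0,\dots,h_{n+l-1}$. Either it generates the whole sequence, or it first fails at an index $\nu\ge n+l$. In the second case every recurrence for the sequence has length at least $\nu+1-l>n$, by \cite[Theorem 1]{Ma}. In both cases the linear complexity differs from $n$.
\end{proof}

The algorithm in (2) is the one which \cite{KMS} stops halfway to construct the generators. Its final result is a power of $x$, which can be read directly from the input. It is the degrees in the middle of the sequence that are hard to predict.

\section{Conclusion}
We have determined the complexity of deciding whether the syzygy module of a lacunary Toeplitz matrix has two generators of equal degree, that is, whether the matrix is invertible. The problem is PSPACE-complete over every field. In positive characteristic the threshold is exact: two diagonals can be treated in polynomial time, and three give a PSPACE-complete problem.

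Two cases remain open. The reduction to three diagonals uses the Frobenius map, and we do not know whether a bounded number of diagonals gives a hard problem over $\QQ$. Also, our Toeplitz matrices are not symmetric. Imposing symmetry destroys the triangular block in Proposition \ref{prop:fold}, so this case seems to need another construction.

\end{document}
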